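# The path of the posterior smoothness and the estimation error in the infinite-dimensional normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow, along one growing sample, the posterior distribution of the smoothness parameter $q$ in the hierarchical prior of Belitser and Ghosal (2003), for hyperpriors that give enough mass to every interval. For every true mean with infinitely many nonzero coordinates, we find the path of this posterior in closed form, to first order. This gives a sharp limit on the speed at which the posterior can overshoot the true smoothness. Our main result is that the path also determines the actual error. Suppose that the tail sums of squares of the true mean lie between two negative powers. Then almost surely, outside a set of sample sizes of logarithmic density zero, the squared error of the Bayes estimator is asymptotic to an explicit functional of the present and future posterior medians of $q$. The true mean does not appear in this functional. When the medians converge to a positive finite limit, the posterior variance is exactly calibrated in an average over sample sizes. The formula for the error and the calibration can both fail for a discrete hyperprior.

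*Key words and phrases.* Adaptive Bayes procedure, credible ball, hierarchical prior, loss estimation, model selection.

## 1. Introduction

Let $\mathbf Y_1,\mathbf Y_2,\dots$ be i.i.d. sequences with independent $N(\theta_{i0},1)$ coordinates, where $\boldsymbol\theta_0=(\theta_{10},\theta_{20},\dots)\in\ell_2$. Let $\mathbf X$ be the average of the first $n$ of them. Write $\Theta_q=\{\boldsymbol\theta:\sum i^{2q}\theta_i^2<\infty\}$, and let $\Pi_q$ be the product of the distributions $N(0,i^{-(2q+1)})$.

Belitser and Ghosal (2003) studied the prior $\Pi=\int\Pi_q\,\lambda(dq)$. For a discrete $\lambda$ charging $q_0$, they proved that the posterior converges at the optimal rate when $\boldsymbol\theta_0\in\Theta_{q_0}$. A key step is their Lemma 3.1, by which the posterior eventually discards the values $q<q_0$. They have no such statement for $q>q_0$, and their Remark 3.1 describes a case in which the posterior settles on too large a value. This asymmetry suggests looking at the posterior of $q$ as a process indexed by $n$. Which paths can it follow? And what does its path reveal about the error that is actually being made?

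We answer both questions for hyperpriors on $(0,\infty)$ such that, for some $\kappa>0$ and all sufficiently small $h>0$,

$$\lambda([q,q+h])\ge\exp(-h^{-\kappa}),\qquad h\le q\le 1/h.\tag{1.1}$$

Gamma densities satisfy (1.1). So does the prior giving weight proportional to $2^{-j-k}$ to the fraction $j/k$, which is a countable dense spectrum as in their Section 7.

Let $\hat q_n$ be a posterior median of $q$, and put

$$S_n=\sum_{i=1}^\infty\frac1{n+i^{2\hat q_n+1}},\qquad F_n=\sum_{m=n}^\infty\frac{2\hat q_mS_m}{m}.\tag{1.2}$$

Thus $S_n$ is the total posterior variance at the median smoothness, which is the posterior's own assessment of the squared error. Both quantities depend on the medians alone. Assume that the tails $\sum_{i\ge x}\theta_{i0}^2$ lie between two negative powers of $x$. We show that the posterior mean $\hat{\boldsymbol\theta}_n$ satisfies

$$\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0\|^2\sim\max\Bigl\{\frac{2\hat q_n}{2\hat q_n+1}S_n,\ F_n-2\hat q_nS_n\Bigr\}\tag{1.3}$$

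almost surely, outside a set of $n$ of logarithmic density zero. So one real number per sample size determines the loss, including its constant. This remains true at sample sizes where the posterior underestimates its error by an unbounded factor.

The closest earlier work is that of Knapik, Szabó, van der Vaart and van Zanten (2016). They enclosed the marginal maximum likelihood estimator of $q$ between two implicitly defined bounds, deduced its consistency for power laws, and obtained contraction rates up to logarithmic factors. Our description of the path is a closed-form counterpart of their bounds, proved in the same spirit. Rousseau and Szabó (2017) obtained matching upper and lower contraction rates at individual parameters, up to factors that diverge arbitrarily slowly. Belitser and Enikeeva (2008) and Karvonen (2023) contain related one-sided results on estimated smoothness.

For the empirical Bayes version with $q$ in a bounded interval, Szabó, van der Vaart and van Zanten (2015) proved that credible balls enlarged by a sufficiently large constant cover "polished tail" parameters. They also exhibited sequences with gaps that are not covered. Belitser (2017) and Rousseau and Szabó (2020) treated other priors under related conditions. These results consider one sample size at a time and compare error and radius up to constants. We know of no earlier relation like (1.3), which is asymptotically exact, links different sample sizes and needs no polished tail condition.

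Two ingredients of the proof are borrowed. The likelihood is replaced by a deterministic criterion, as in Sniekers and van der Vaart (2015). The derivative of this criterion in $n$ is the risk, which is an instance of Verdú's (2010) formula for mismatched estimation.

Section 2 describes the path. Section 3 contains the main result, and Section 4 treats convergent paths and discrete hyperpriors. The lemmas are proved in Sections 5 and 6.

Condition (1.1) is in force except in Remark 4.2. Almost sure statements refer to the true distribution. The positive constants $c,C$ may change from line to line and may depend on $\boldsymbol\theta_0$ and other fixed quantities. We write $T(x)=\sum_{i\ge x}\theta_{i0}^2$.

## 2. The path of the posterior smoothness

For $j\ge1$, put $k_j=j\log2$ and define the local smoothness $\beta_j\in(-\infty,\infty]$ by

$$\epsilon_j=\sum_{2^j\le i<2^{j+1}}\theta_{i0}^2=e^{-2\beta_jk_j}.$$

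On the time scale $t=\log n$, block $j$ becomes visible at $t_j=(2\beta_j+1)k_j$, when $n\epsilon_j=2^j$. For large $t$, define

$$a_j(t)=\beta_j+\sqrt{\beta_j^2+t/k_j},\qquad a^*(t)=\min\{a_j(t):t_j\le t\}.\tag{2.1}$$

For large $j$ with $\epsilon_j>0$, the arc $a_j$ starts at the height $2\beta_j+1$ and then rises. The next theorem says that $2q+1$ follows the lowest arc that has started.

**Theorem 2.1.** *Let $\boldsymbol\theta_0\in\ell_2$ have infinitely many nonzero coordinates, and let $0<\eta<1$. Almost surely, for all large $n$ and $t=\log n$,*

$$\Pi\Bigl\{\frac{a^*((1+\eta)t)}{(1+\eta)^2}\le2q+1\le\frac{a^*((1-\eta)t)}{1-\eta}\,\Big|\,\mathbf X\Bigr\}\ge1-\exp(-e^{\sqrt t}).$$

The $\epsilon_j$ can be any summable sequence with infinitely many positive terms. Hence, to this accuracy, the possible paths are exactly the envelopes (2.1).

**Corollary 2.1.** *Under the same assumption, the following hold almost surely.*

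(i) *$\hat q_n=o(\sqrt{\log n})$ and $\liminf\hat q_n=\sup\{q\ge0:\boldsymbol\theta_0\in\Theta_q\}$.*

(ii) *If $\boldsymbol\theta_0\in\Theta_{q_0}$, $q_0>0$, and $g(q)=(2q+1)(2q-2q_0+1)$, then for every $r>1$,*

$$\limsup_{n\to\infty}\ \sup_{m\ge n^r}\ \frac{g(\hat q_m)/\log m}{g(\hat q_n)/\log n}\le1.$$

*For some $\boldsymbol\theta_0\in\Theta_{q_0}$, equality holds for every $r$.*

(iii) *$\hat q_n$ stays in a compact subset of $(0,\infty)$ if and only if, for some $c,C>0$,*

$$x^{-C}\le T(x)\le x^{-c}\quad\text{for all large }x.\tag{2.2}$$

(iv) *$\hat q_n\to q_0\in(0,\infty)$ if and only if $T(x)=x^{-2q_0+o(1)}$.*

**Remark 2.1.** Part (ii) is a counterpart, for overshooting, of Lemma 3.1 of Belitser and Ghosal (2003). For instance, if $\boldsymbol\theta_0\in\Theta_1$, a rise of the median from 1 to 2 requires, asymptotically, that the sample size be raised at least to the fifth power.

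The following notation is used in all proofs. For $t\ge2$ and $a=2q+1>1$, let

$$N=e^{t/a},\qquad w_i=\frac1{1+(i/N)^a},\qquad v_i=1-w_i,\qquad\mu_i=e^{t/2}\theta_{i0},$$

$$D=\sum w_i,\quad V=\sum w_i^2,\quad P=\sum(-\log v_i-w_i),\quad B=\sum v_i^2\mu_i^2,\quad M=\sum v_iw_i\mu_i^2,$$

and $K=K(t,a)=B+M+P$. A prime marks the same quantity at $a'$.

At $t=\log n$, the posterior given $q$ has independent coordinates $N(w_iX_i,w_i/n)$. Call its mean $\hat{\boldsymbol\theta}_{n,a}$. The log marginal likelihood relative to pure noise is $\ell_n(a)=\frac12\sum(\log v_i+nw_iX_i^2)$.

Put $I(a)=(\pi/a)/\sin(\pi/a)$. Comparing monotone sums with integrals gives, uniformly in $a>1$,

$$D=I(a)N+O(1),\quad V=\frac{a-1}aI(a)N+O(1),\quad P=(a-1)I(a)N+O(t+a).\tag{2.3}$$

We shall also use the elementary bounds

$$N/8\le V\le2N,\quad V\le2P,\quad w_i\le N/i,\quad\tfrac12\min(e^t,i^a)\le e^tv_i\le i^a.\tag{2.4}$$

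**Lemma 2.1.** *Let $t=\log n$ and $\Gamma=\sum(w_i'-w_i)\mu_i^2$. Almost surely, uniformly in $1<a'<a$,*

$$2\ell_n(a')-2\ell_n(a)=\Gamma-P'+P+O\bigl(t^2(\Gamma+N')^{2/3}\bigr),\tag{2.5}$$

$$2\ell_n(a)=c_n-K+O(t^2K^{2/3}),\qquad n\|\hat{\boldsymbol\theta}_{n,a}-\boldsymbol\theta_0\|^2=B+V+O(t^2K^{2/3}),\tag{2.6}$$

$$n\|\hat{\boldsymbol\theta}_{n,a}-\hat{\boldsymbol\theta}_{n,a'}\|^2\le2(B-B')+2(V'-V)+O(t^2N'^{2/3}),\tag{2.7}$$

*where $c_n$ does not depend on $a$.*

The proof is given in Section 5.

**Proof of Theorem 2.1.** The function $s_j(t)=t/a_j(t)$ is the positive solution of $\epsilon_je^{k_jt/s}=e^s$. It increases in $t$, and $s_j(t)\ge k_j$ exactly when $t\ge t_j$. Hence $s^*(t)=t/a^*(t)$ is nondecreasing and $s^*(t)\le t+C$. Also $s_j(t)\sim\sqrt{k_jt}$ whenever $\epsilon_j>0$, so $s^*(t)/\sqrt t\to\infty$.

Put $s_\pm=s^*((1\pm\eta)t)$. We must show that $s_-\le\log N\le(1+\eta)s_+$ with the stated posterior probability. By (1.1), a subinterval of $[1+c,t]$ of length $c/t$ has prior mass at least $\exp(-t^C)$.

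*Lower bound.* Let $j$ attain $s_-$. Compare any $a$ having $\log N\le s_-$ with any $a'$ having $s_-+2\le\log N'\le s_-+3$. These $a'$ contain an interval of the kind just described. We have

$$w_i'-w_i=v_iw_i'(1-i^{a'-a}).$$

In block $j$, the three factors are at least $\frac12e^{k_jt/s_--t}$, $\frac12$ and $c/t$. Moreover, $(1-\eta)tk_j/s_-=s_--\log\epsilon_j\ge s_--C$. Therefore

$$\Gamma\ge ct^{-1}\epsilon_je^{k_jt/s_-}\ge ct^{-1}e^{(1+\eta)s_-}.$$

Since $P'\le Cte^{s_-}$, (2.5) gives $\ell_n(a')-\ell_n(a)\ge e^{s_-}$. The posterior mass of these $a$ is thus at most $\exp(t^C-e^{s_-})$.

*Upper bound.* We may assume that $(1+\eta)s_+<t$. Compare any $a'$ having $\log N'\ge(1+\eta)s_+$ with any $a$ having $s_+\le\log N\le s_++1$. We bound $\Gamma\le\sum_{i\ge2}v_iw_i'\mu_i^2$ block by block.

At most $2t$ blocks have $t_j\le(1+\eta)t$. Each contributes at most

$$\epsilon_je^{(k_j+1)t/s_+}\le e^{s_++t/s_+}=e^{(1+o(1))s_+}.$$

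Every other block has $n\epsilon_j\le2^jn^{-\eta}$, and so contributes at most $N'n^{-\eta}$. The blocks with $2^j>n^2$ together contribute at most $CN'/n$.

Hence $\Gamma=o(N')$. Also $P=o(N')$ and $P'\ge N'/16$. By (2.5), $\ell_n(a')-\ell_n(a)\le-N'/40$, and the posterior mass of these $a'$ is at most $\exp(t^C-e^{s_+})$. □

**Proof of Corollary 2.1.** Since $\eta$ is arbitrary and $s^*$ is monotone, $2\hat q_n+1$ and $a^*(t)$ have the same lower limit and the same upper limit. Let $j(t)$ attain the minimum in (2.1). We have seen that $a^*(t)=o(\sqrt t)$, which forces $j(t)\to\infty$.

For large $j$, we have $a_j(t)\ge2\beta_j+1$ for $t\ge t_j$, with equality at $t_j$. So $\liminf a^*=2\liminf\beta_j+1$, and (i) follows.

In (ii), $\beta_j\ge q_0$ for large $j$. Then

$$\frac{a_j(a_j-2q_0)}t=\frac{a_j-2q_0}{k_j(a_j-2\beta_j)}$$

is nonincreasing in $t\ge t_j$. Hence $a^*(a^*-2q_0)/t$ is eventually nonincreasing. Apply Theorem 2.1 at $n$ and $m$, and let $\eta\to0$.

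For equality, take $\beta_j=q_0+j^{-1/2}$ when $j$ is a factorial and $\beta_j=\infty$ otherwise. Along the factorials, for each fixed $x>2q_0+1$, $a^*(xk_j)$ tends to the positive root of $a(a-2q_0)=x$. So $g(\hat q_n)/\log n\sim1/k_j$ whenever $\log n\sim xk_j$.

In (iii) and (iv), the upper bounds on $T$ are equivalent to lower bounds on $\liminf\beta_j$, and are covered by (i). For $j=j(t)$, we have

$$2\beta_j+1\le a^*(t),\qquad k_j=\frac{t}{a^*(t)(a^*(t)-2\beta_j)}.$$

If $a^*$ is bounded, this provides a block with $k_j\asymp t$ and bounded $\beta_j$ for every large $t$. That gives the lower bound in (2.2). If $a^*\to2q_0+1$, then $\beta_{j(t)}\to q_0$ and $k_{j(t)}\sim t/(2q_0+1)$, which gives $T(x)\ge x^{-2q_0-o(1)}$.

Conversely, under (2.2), every interval $[y,Cy]$ with $y$ large contains a $k_j$ with $\beta_j\le C$. So $a^*$ is bounded. If $T(x)=x^{-2q_0+o(1)}$, the same holds for $[y,(1+\eta)y]$ with $\beta_j\le q_0+\eta$. So $\limsup a^*\le2q_0+1$. □

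## 3. The loss as a functional of the path

Fix a level $\gamma\in(0,1)$. For $\mathbf c\in\ell_2$, let $\delta(\mathbf c)$ be the radius of the smallest ball about $\mathbf c$ with posterior mass at least $\gamma$. Let $\hat{\boldsymbol\theta}_n$ be either the posterior mean or a point that minimizes $\delta$ to within $1/n$. For $\gamma=3/4$, the latter is the estimator of Section 4 of Belitser and Ghosal (2003), which is due to van der Vaart. Put

$$R_n=\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0\|^2,\qquad\delta_n=\delta(\hat{\boldsymbol\theta}_n).$$

A set $\mathcal E$ of integers has logarithmic density zero if $\sum_{m\le n,\,m\in\mathcal E}m^{-1}=o(\log n)$.

**Theorem 3.1.** *Assume (2.2). There is a nonrandom set $\mathcal E$ of logarithmic density zero such that almost surely, as $n\to\infty$ outside $\mathcal E$,*

$$R_n\sim\max\Bigl\{\frac{2\hat q_n}{2\hat q_n+1}S_n,\ F_n-2\hat q_nS_n\Bigr\},\qquad\delta_n^2=S_n+o(R_n).$$

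The two relations together give the following criterion.

**Corollary 3.1.** *Assume (2.2), and let $L>1$ and $\varepsilon>0$. Almost surely, for all large $n\notin\mathcal E$, the ball of radius $L\delta_n$ about $\hat{\boldsymbol\theta}_n$ contains $\boldsymbol\theta_0$ if $F_n/S_n\le2\hat q_n+L^2-\varepsilon$. It does not contain $\boldsymbol\theta_0$ if $F_n/S_n\ge2\hat q_n+L^2+\varepsilon$.*

**Remark 3.1.** By Corollary 2.1(iii), the assumption (2.2) is itself a property of the path. It allows long gaps in $\boldsymbol\theta_0$, and it allows $\hat q_n$ to oscillate forever. We have not extended the theorem to unbounded paths.

**Remark 3.2.** The criterion is retrospective, since $F_n$ involves later observations. It does not produce an honest adaptive confidence set at time $n$. It says that a ball is too small exactly when the posterior variance subsequently fails to decrease fast enough.

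The proof rests on three relations:

1. The identity $\partial K/\partial t=B+V$ says that the derivative of $K$ is $n$ times the risk.
2. The posterior nearly minimizes $K$ over $a$. The first order condition gives $M\approx V$, provided the relevant part of $\boldsymbol\theta_0$ lies at frequencies $N^{1+o(1)}$.
3. By (2.3), $P\approx2qD$.

Together they give $K/n\approx R_n+2\hat q_nS_n$ and a differential equation whose solution is $K/n\approx F_n$. The proviso in the second relation can fail. We show that, at almost all times when it fails, the bias is negligible and the first entry of the maximum takes over.

Fix $q>0$ with $\boldsymbol\theta_0\in\Theta_q$. By (2.2)–(2.4),

$$K(t,2q+1)\le Ce^{t/(2q+1)},\qquad K(t,a)\ge N/16+e^tT(N)/2\ge e^{ct}\quad\text{for all }a>1.\tag{3.1}$$

For a compact interval $J\subset(1,\infty)$ containing $2q+1$, put

$$K_t=\min_{a\in J}K(t,a),\qquad\sigma(t)=\log K_t.$$

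By (3.1) and Section 2, we can choose $J$, and a compact interval $J_0$ in its interior, with two properties for large $t$. First, $t/\sigma(t)\in J_0$. Second, $J_0$ contains the interval of Theorem 2.1 for some small $\eta$. On $J$, we have $D\asymp V\asymp P\asymp N$ and $\log N\asymp t$. Define

$$\mathcal A_t=\{a\in J_0:\log K(t,a)\le\sigma(t)+t^{-8}\}.$$

From now on, $t$ is real and $n=\lfloor e^t\rfloor$. Replacing $t$ by $\log n$ changes $K,B,V,D$ and $P$ by factors $1+O(1/n)$, which are negligible throughout. The next four lemmas assume (2.2) and are proved in Section 6.

**Lemma 3.1.** *Almost surely, $\Pi(a\notin\mathcal A_t|\mathbf X)\le2\exp(-e^{\sqrt t})$ for all large $t$.*

In particular, $\mathcal A_t$ is nonempty, and $2\hat q_n+1$ lies between two of its points. Since $D$, $V$ and $P$ are monotone in $a$, bounds on them that are uniform over $\mathcal A_t$ also hold at the median.

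**Lemma 3.2.** *Uniformly in $a\in\mathcal A_t$,*

$$W:=\sum v_iw_i\mu_i^2\log i=V\log N+O(N+t^{-3}K_t),\qquad M=O(N+t^{-4}K_t).\tag{3.2}$$

*The function $\sigma$ is Lipschitz with $0\le\dot\sigma\le2$. Outside a set $E$ of finite Lebesgue measure, $\dot\sigma(t)\ge c$ and, uniformly in $a\in\mathcal A_t$,*

$$B+V=(\dot\sigma(t)+O(t^{-2}))K_t.\tag{3.3}$$

Put $x_t=t^{-7}K_t$, and call $t$ *active* if $e^tT(x_t)\ge t^{-3}K_t$. Let $\mathcal B$ be the set of $t$ for which $[t-t^{3/4},t-t^{1/4}]$ contains an active time. In the special case $T(x)=x^{-2q_0+o(1)}$, let $\mathcal B$ consist of all times instead.

**Lemma 3.3.** *Uniformly in $a\in\mathcal A_t$:*

(i) *at inactive times, $B=O(t^{-3}K_t)$ and $N\asymp K_t$;*

(ii) *as $t\to\infty$ in $\mathcal B$, $M=(1+o(1))V+O(t^{-3}K_t)$.*

*In the special case, also $\sigma(t)/t\to1/(2q_0+1)$.*

**Lemma 3.4.** *Almost surely, $nR_n=O(K_t)$. As $t\to\infty$ through times outside $E$ that are inactive or belong to $\mathcal B$,*

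$$nR_n\sim\dot\sigma(t)K_t,\qquad n\delta_n^2=nS_n+o(K_t).$$

**Proof of Theorem 3.1.** Let $Z_t=K_te^{-t}$. Let $\hat P_u$ be the value of $P$ at time $u$ and $a=2\hat q_m+1$, where $m=\lfloor e^u\rfloor$. By (2.3), $\hat P_u\sim2\hat q_mmS_m$. Since $Z_t\to0$,

$$Z_t=\int_t^\infty(1-\dot\sigma(u))Z_u\,du,\qquad F_n=(1+o(1))\int_t^\infty\hat P_ue^{-u}\,du+o(Z_t).\tag{3.4}$$

For $u\notin E$, (3.3) gives

$$(1-\dot\sigma(u))K_u=P+M-V+O(u^{-2}K_u)\quad\text{on }\mathcal A_u.\tag{3.5}$$

Here $P-V\ge cP$, and $P\asymp K_u$ at inactive times. Let $\nu(t,u)$ be the measure of the inactive times in $[t,u]$. As $E$ has finite measure, (3.4) and (3.5) imply

$$Z_u\le CZ_te^{-c\nu(t,u)}\quad(u\ge t),\qquad\int_t^\infty\hat P_ue^{-u}\,du\le CZ_t.\tag{3.6}$$

Say that $t$ is of *type I* if $[t,t+t^{1/4}]$ contains no active time. Say that it is of *type II* if $[t-t^{1/2},t-2t^{1/4}]$ contains an active time.

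If a large $t$ is not of type I, then every point of $[t+4t^{1/4},t+t^{1/2}]$ is of type II. So the set $E'$ of times of neither type has measure $O(\tau^{3/4})$ in $[0,\tau]$. Let $\mathcal E$ consist of the $n$ with $[\log n,\log(n+1))\subset E\cup E'$. This set has logarithmic density zero.

For $n\notin\mathcal E$, choose $t\notin E\cup E'$ with $\lfloor e^t\rfloor=n$. Then $t$ is inactive or in $\mathcal B$. Lemma 3.4 gives $R_n\asymp Z_t$ and the assertion about $\delta_n$. It remains to prove the formula for $R_n$.

*Type II.* Here $[t,t+t^{1/2}]\subset\mathcal B$. If $u>t+t^{1/2}$ is not in $\mathcal B$, then $[u-u^{3/4},u-u^{1/4}]$ is inactive, so that $\nu(t,u)\ge cu^{1/2}$. By (3.6),

$$\int_t^\infty\bigl(u^{-2}+1_E(u)+1_{\mathcal B^c}(u)\bigr)Z_u\,du=o(Z_t).$$

For $u\in\mathcal B\setminus E$, (3.5) and Lemma 3.3(ii) give

$$(1-\dot\sigma(u))K_u=(1+o(1))\hat P_u+O(u^{-2}K_u).\tag{3.7}$$

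For all other $u$, both $(1-\dot\sigma(u))K_u$ and $\hat P_u$ are $O(K_u)$. Hence (3.4) yields $F_n\sim Z_t$. Using (3.7) at $u=t$,

$$R_n=\dot\sigma(t)Z_t+o(Z_t)=F_n-2\hat q_nS_n+o(Z_t).$$

By (2.3), the first entry of the maximum is asymptotic to $V/n$ evaluated at the median. By (3.3), this is at most $R_n+o(Z_t)$. The formula follows.

*Type I.* Fix $a\in\mathcal A_t$. By Lemma 3.3(i) and (3.3), $V\sim\dot\sigma(t)K_t$ throughout $\mathcal A_t$. So $R_n$ is asymptotic to the first entry of the maximum. Since $P\sim aV$, it suffices to prove that

$$nF_n\le\frac{a+1}aP+o(K_t).\tag{3.8}$$

Fix $h>0$, and let $t\le u\le t+h$ and $\tilde a\in\mathcal A_u$. A tilde marks quantities at $(u,\tilde a)$. Both times are inactive, so $N\asymp\tilde N\asymp K_t$ and $z=\log(\tilde N/N)$ is bounded. From $t=a\log N$ and $u=\tilde a\log\tilde N$, we obtain

$$\sigma(t)(\tilde a-a)=u-t-az+o(1).$$

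In particular, $\tilde a-a\to0$. By (2.3) and (3.2), both $\tilde P/P$ and $\tilde W/W$ are asymptotic to $e^z$.

We have $w_i\log i\le Ct$, and $t$ is inactive. Hence the terms $i\ge x_t$ contribute $O(t^{-2}K_t)$ to $\tilde W$, which is negligible. For $i<x_t$, we have $v_iw_i\mu_i^2=w_i^2i^a\theta_{i0}^2$ with $w_i\to1$ uniformly, and

$$i^{\tilde a}\le i^a\exp\{\sigma(t)(\tilde a-a)_+\}.$$

Comparing $\tilde W$ with $W$ gives $z\le(u-t-az)_++o(1)$, and therefore $z\le(u-t)/(a+1)+o(1)$. Consequently,

$$e^t\int_t^{t+h}\hat P_ue^{-u}\,du\le(1+o(1))P\int_0^\infty e^{-ya/(a+1)}\,dy=(1+o(1))\frac{a+1}aP.$$

By (3.6), the integral over $[t+h,\infty)$ is at most $CZ_{t+h}\le Ce^{-ch}Z_t$, with constants free of $h$. Letting $t\to\infty$ and then $h\to\infty$ proves (3.8). □

## 4. Convergent paths and calibration

When the posterior of $q$ converges, the maximum is not needed and the exceptional set is smaller. The future variances then also recover the average of the past losses.

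**Theorem 4.1.** *Suppose that $T(x)=x^{-2q_0+o(1)}$ with $0<q_0<\infty$. Then the set in Theorem 3.1 can be chosen with $\sum_{n\in\mathcal E}n^{-1}<\infty$. Almost surely, as $n\to\infty$ outside $\mathcal E$,*

$$R_n+2q_0S_n\sim F_n\sim\frac1n\sum_{m=1}^nR_m.\tag{4.1}$$

*Moreover, almost surely, as $n\to\infty$ without restriction,*

$$\frac1{\log n}\sum_{m=1}^n\frac1m\cdot\frac{2q_0+1}{2q_0+R_m/S_m}\to1.\tag{4.2}$$

**Proof.** Now $\mathcal B$ contains all times. The argument for type II therefore applies to every large $t\notin E$, and $E'$ can be omitted. Since $\hat q_n\to q_0$, it gives

$$F_n\sim Z_t,\qquad R_n=(\dot\sigma(t)+o(1))Z_t,\qquad2q_0S_n=(1-\dot\sigma(t)+o(1))Z_t.\tag{4.3}$$

This proves the first relation in (4.1).

By Lemma 3.2, $K_u\le CK_te^{-c(t-u)}$ for $u\le t$. With $m=\lfloor e^u\rfloor$, we have $mR_m=(\dot\sigma(u)+o(1))K_u$ outside $E$, and $mR_m=O(K_u)$ on $E$. Integration over $u\le t$ gives $\sum_{m\le n}R_m\sim K_t$, which is the second relation.

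Finally, the bounded ratio $2q_0S_n/(R_n+2q_0S_n)$ equals $1-\dot\sigma(t)+o(1)$ outside $E$. Its average over $[0,t]$ is therefore $1-\sigma(t)/t+o(1)$, which tends to $2q_0/(2q_0+1)$. This is (4.2). □

**Remark 4.1.** By (4.2), the only possible limit of $R_n/S_n$ in $[0,\infty]$ is 1. A posterior whose smoothness converges can thus be neither persistently overconfident nor persistently conservative by a fixed factor. If $S_n$ is regularly varying, its index must be $-2q_0/(2q_0+1)$. Then $F_n\sim(2q_0+1)S_n$, and $R_n\sim S_n\sim\delta_n^2$ outside $\mathcal E$.

**Remark 4.2.** Some condition such as (1.1) is needed. Consider the example in Remark 3.1 of Belitser and Ghosal (2003), where $\lambda$ charges two points $q_0<q_1$ and $\theta_{i0}=i^{-p}$. Take

$$q_1+1-\frac{2q_1+1}{2(2q_0+1)}<p<q_1+\frac12.$$

With $a=2q_1+1$ and $a'=2q_0+1$, we have

$$\Gamma\le B+M\asymp B\asymp n^{1-(2p-1)/a}=o(N').$$

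By (2.5), almost surely the posterior mass of $q_0$ is eventually at most $e^{-cN'}$. So $\hat q_n=q_1$ eventually, for every such $p$. Yet (2.6) shows that the posterior mean has

$$R_n/S_n\asymp n^{1-2p/(2q_1+1)}\to\infty.$$

For this discrete spectrum, the path does not even determine the order of the loss, and the posterior is overconfident at all large $n$. Under (1.1), the same $\boldsymbol\theta_0$ obeys (4.2) with $p-\frac12$ in place of $q_0$.

## 5. Proof of Lemma 2.1

Let $\xi_i=\sqrt n(X_i-\theta_{i0})$. Almost surely, for all large $n$, all $k\ge1$ and all intervals $G$ of integers,

$$\Bigl|\sum_{i\le k}(\xi_i^2-1)\Bigr|\le t^2k^{2/3},\qquad\Bigl|\sum_{i\in G}\mu_i\xi_i\Bigr|\le t^2\Bigl(1+\sum_{i\in G}\mu_i^2\Bigr)^{2/3}.\tag{5.1}$$

By Bernstein's inequality, the first bound fails with probability at most $\sum_k2\exp(-ct^2k^{1/3})$.

For the second, embed the partial sums in a Brownian motion on $[0,n\|\boldsymbol\theta_0\|^2]$. Take a union bound over its increments between integer times and its oscillations on unit intervals. The failure probability is at most $Cn^2e^{-ct^4}$. Both probabilities are summable in $n$, so the Borel–Cantelli lemma gives (5.1).

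Let $0\le b_i\le1$, and write $b_i=\int_0^11\{b_i>y\}\,dy$. If $b_i$ is nonincreasing and $b_i\le N/i$, then

$$\Bigl|\sum b_i(\xi_i^2-1)\Bigr|\le t^2\int_0^1(N/y)^{2/3}\,dy=3t^2N^{2/3}.\tag{5.2}$$

If all the sets $\{i:b_i>y\}$ are intervals, Jensen's inequality gives

$$\Bigl|\sum b_i\mu_i\xi_i\Bigr|\le t^2\Bigl(1+\sum b_i\mu_i^2\Bigr)^{2/3}.\tag{5.3}$$

Thus (5.2) applies to $w_i$ and $w_i^2$, and (5.3) applies to $v_i$ and $v_i^2$. It also applies to $w_i'-w_i$. Indeed, $w_i'-w_i>y$ is equivalent to

$$-yn^2-(1+y)n\,i^{a'}+(1-y)n\,i^a-y\,i^{a+a'}>0.$$

There are two sign changes, so by Descartes' rule this defines an interval.

Now

$$2\ell_n(a)=\sum w_i\mu_i^2-P+\sum w_i(\xi_i^2-1)+2\sum w_i\mu_i\xi_i.$$

Taking differences gives (2.5). Substituting $w_i=1-v_i$ in the sums containing $\mu_i$ gives the first part of (2.6). The second part follows from

$$\sum(w_i\xi_i-v_i\mu_i)^2=B+\sum w_i^2\xi_i^2-2\sum(v_i-v_i^2)\mu_i\xi_i.$$

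Finally, (2.7) follows from

$$(w_i'-w_i)^2(\mu_i+\xi_i)^2\le2(v_i^2-v_i'^2)\mu_i^2+2(w_i'^2-w_i^2)\xi_i^2.\qquad\square$$

## 6. Proof of Lemmas 3.1–3.4

Since $\partial_tw_i=v_iw_i$ and $\partial_aw_i=-v_iw_i\log i$,

$$\partial_tK=B+V,\qquad\partial_aK=W-\sum w_i^2\log i.$$

By (2.4), we have

$$w_i\log^ri\le Ct^r\quad\text{and}\quad\sum w_i^2\log^ri\le Ct^rN\qquad(r=1,2),$$

and also $\sum w_i^2|\log(i/N)|\le CN$. Differentiating once more and using these bounds gives

$$0\le\partial_t\log K\le2,\quad\partial_t^2\log K\le4,\quad|\partial_a\log K|\le Ct,\quad\partial_a^2\log K\le Ct^2.\tag{6.1}$$

**Proof of Lemma 3.1.** By (6.1), $\log K\le\sigma(t)+Ct^{-9}$ on a subinterval of $J$ of length $t^{-10}$. Its prior mass is at least $\exp(-t^C)$. By (2.6) and (3.1), $\ell_n$ on this interval exceeds $\ell_n$ on $J_0\setminus\mathcal A_t$ by at least $ct^{-8}K_t$. So $J_0\setminus\mathcal A_t$ has posterior mass at most $\exp(t^C-ct^{-8}K_t)$. Theorem 2.1 takes care of the complement of $J_0$. □

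**Proof of Lemma 3.2.** For $a\in\mathcal A_t$ and $h=\pm t^{-5}$, Taylor's formula gives

$$\sigma(t)\le\log K(t,a+h)\le\sigma(t)+t^{-8}+h\,\partial_a\log K+Ct^2h^2.$$

Hence $\partial_aK=O(t^{-3}K_t)$, which proves the formula for $W$.

The terms $i\le N^{1/(2a)}$ contribute at most $\|\boldsymbol\theta_0\|^2N^{1/2}$ to $M$, and the others at most $2aW/\log N$. This proves (3.2). It also shows that $B+V\asymp K_t$ on $\mathcal A_t$.

By (6.1), $\sigma$ is nondecreasing and 2-Lipschitz, and $\sigma(t)-2t^2$ is concave. For $l\le t<l+1$ with $l$ an integer, put $h=l^{-4}$. Taylor's formula in $t$ shows that, for every $a\in\mathcal A_t$, $\partial_t\log K(t,a)$ lies in

$$\Bigl[\frac{\sigma(t+h)-\sigma(t)}h-3h,\ \frac{\sigma(t)-\sigma(t-h)}h+3h\Bigr].$$

By concavity, so does $\dot\sigma(t)$ wherever it exists.

The integral over $[l,l+1)$ of the length of this interval telescopes, and is at most $8h$. So the length exceeds $l^{-2}$ on a set of measure at most $8l^{-2}$. Let $E$ be the union of these sets, the points of nondifferentiability and a bounded initial interval. Then (3.3) holds outside $E$, and it implies $\dot\sigma\ge c$ there. □

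**Proof of Lemma 3.3.** (i) Let $a'\in J$ be defined by $N'=t^{-4}K_t$. Then $v_i'\le t^{-3}$ for $i<x_t$. If $a>a'$,

$$\sum(v_i-v_i')\mu_i^2\le K(t,a)-K(t,a')+P'=O(t^{-4}K_t),$$

and all terms of this sum are nonnegative. If $a\le a'$, then $v_i\le v_i'$ for all $i$. In either case, the inequality $v_i^2\le(v_i-v_i')_++v_iv_i'$ shows that the terms $i<x_t$ contribute $O(t^{-3}K_t)$ to $B$.

At an inactive time, the other terms contribute at most $t^{-3}K_t$. Since $B+V\asymp K_t$, it follows that $N\asymp K_t$.

(ii) If $N<t^{-4}K_t$, the claim follows from (3.2). So assume that $N\ge t^{-4}K_t$, whence $\log N\sim\sigma(t)$. We show below that, for each fixed $\eta\in(0,1)$ and all large $t\in\mathcal B$,

$$H:=\sum_{i\le K_t^{1-\eta}}i^a\theta_{i0}^2\le t^{-3}K_t.\tag{6.2}$$

Given (6.2), the terms $i\le K_t^{1-\eta}$ contribute at most $t^{-3}K_t$ to $M$ and to $W/\sigma(t)$. The terms $i\ge K_t^{1+\eta}$ contribute $O(t^{-3}K_t)$, because $w_i\log i\le t^{-3}$ for them. For the remaining terms, $|\log i/\sigma(t)-1|\le\eta$. Therefore

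$$|W/\sigma(t)-M|\le\eta M+Ct^{-3}K_t,$$

with $C$ free of $\eta$. Now (3.2) gives (ii).

To prove (6.2), let $u\in[t-t^{3/4},t-t^{1/4}]$ be active. Put $\Delta=\sigma(t)-\sigma(u)$ and $b=u/\sigma(u)$. By Lemma 3.2, $ct^{1/4}\le\Delta\le2t^{3/4}$ for large $t$. In particular, $x_u\le N$, so (2.4) gives

$$K(t,a)\ge\tfrac12x_u^aT(x_u)\ge\tfrac12x_u^ae^{-u}u^{-3}K_u.$$

Taking logarithms,

$$(a-b)\sigma(u)\le\Delta+C\log t.\tag{6.3}$$

A minimizer $a_1$ of $K(u,\cdot)$ satisfies $e^{u/a_1}\le16K_u$, and so $a_1\ge b-C/u$. For $i\le K_u$, we then have $\min(e^u,i^{a_1})\ge ci^b$. By (2.4),

$$\sum_{i\le K_u}i^b\theta_{i0}^2\le CK_u.$$

Since $K_t^{1-\eta}\le K_u^{1-\eta/2}$ for large $t$, (6.3) yields

$$H\le CK_u\exp\{(1-\eta/2)\sigma(u)(a-b)_+\}\le K_t\exp\{-\eta\Delta/2+C\log t\}.$$

This proves (6.2).

In the special case $T(x)=x^{-2q_0+o(1)}$, the first bound in (3.1) holds for every $q<q_0$. The second gives $K_t\ge e^{t/(2q_0+1)-o(t)}$. Hence $\sigma(t)/t\to1/(2q_0+1)$, and the $a$ under consideration tend to $2q_0+1$. For $q<q_0$ close enough to $q_0$,

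$$H\le K_t^{(1-\eta)(a-2q)}\sum i^{2q}\theta_{i0}^2\le CK_t^{1-\eta/2},$$

and (6.2) holds again. □

**Proof of Lemma 3.4.** Given $a$ and $\mathbf X$, the variable $n\|\boldsymbol\theta-\mathbf c\|^2$ has mean

$$\rho_a(\mathbf c)^2:=D+n\|\hat{\boldsymbol\theta}_{n,a}-\mathbf c\|^2$$

and variance at most $4\rho_a(\mathbf c)^2$. So its square root differs from $\rho_a(\mathbf c)$ by at most 2 in mean square. By Chebyshev's inequality and Lemma 3.1, uniformly in $\mathbf c$,

$$\inf_{a\in\mathcal A_t}\rho_a(\mathbf c)-C\le\sqrt n\,\delta(\mathbf c)\le\sup_{a\in\mathcal A_t}\rho_a(\mathbf c)+C.\tag{6.4}$$

By (2.6), $n\delta(\boldsymbol\theta_0)^2=O(K_t)$. A near-minimizer of $\delta$ is therefore within $O(\sqrt{K_t/n})$ of some $\hat{\boldsymbol\theta}_{n,a}$ with $a\in\mathcal A_t$. This gives $nR_n=O(K_t)$.

The posterior mean is an average of the $\hat{\boldsymbol\theta}_{n,a}$. These are bounded in norm uniformly in $a>1$, by (2.6) and $K=O(n)$. By Lemma 3.1, the values $a\notin\mathcal A_t$ contribute negligibly to the average, and the same bound follows.

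Now let $t\notin E$. If $t$ is inactive, then $V=\dot\sigma(t)K_t+o(K_t)$ on $\mathcal A_t$. If $t\in\mathcal B$, then $P=(1-\dot\sigma(t))K_t+o(K_t)$ on $\mathcal A_t$. Each $a\in\mathcal A_t$ has either $N<t^{-4}K_t$ or $a=t/\sigma(t)+o(1)$. Hence, by (2.3) and (3.3), each of $D$, $V$ and $B$ varies by only $o(K_t)$ over $\mathcal A_t$.

By (2.7), the points $\hat{\boldsymbol\theta}_{n,a}$, $a\in\mathcal A_t$, form a set of diameter $o(\sqrt{K_t/n})$. Fix one such $a$. Then (6.4) becomes

$$\sqrt n\,\delta(\mathbf c)=\rho_a(\mathbf c)+o(\sqrt{K_t}),$$

uniformly in $\mathbf c$. Since $D=O(K_t)$, any near-minimizer of $\delta$ satisfies $n\|\hat{\boldsymbol\theta}_n-\hat{\boldsymbol\theta}_{n,a}\|^2=o(K_t)$. The posterior mean does too.

It follows that $n\delta_n^2=D+o(K_t)=nS_n+o(K_t)$. By (2.6) and (3.3), also $nR_n=B+V+o(K_t)\sim\dot\sigma(t)K_t$. □
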